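# A Short Proof of Pure-Pixel Identifiability for the Minimum-Volume Enclosing Simplex

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chan, Chi, Huang, and Ma proved that the minimum-volume enclosing simplex (MVES) uniquely recovers linearly independent endmembers from noiseless convex mixtures, provided that every endmember has a pure pixel. Their proof quotes a determinant inequality for stochastic matrices together with its equality case, and a later approach uses Hadamard's inequality. In this paper, we prove the same theorem without either result. One endmember is held fixed while the others are moved to vertices of the enclosing simplex without loss of volume. The resulting volume is a single mixing coefficient times the enclosing volume, which gives optimality and uniqueness together. The argument uses only that a determinant is linear in each column and alternating. It also yields an explicit error bound for noiseless data in which every endmember has a nearly pure pixel.**

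***Index Terms*—Convex analysis, endmember identifiability, hyperspectral unmixing, minimum-volume enclosing simplex, pure pixels.**

## I. Introduction

A pixel of a hyperspectral image usually covers several materials. *Hyperspectral unmixing* seeks the spectra of these materials (the endmembers) and their fractions in each pixel (the abundances). Under linear mixing, the pixels lie in a simplex whose vertices are the endmembers, and Craig [1] proposed estimating it by the smallest simplex that contains the data. Chan, Chi, Huang, and Ma [2, Theorem 1] showed that this minimum-volume enclosing simplex (MVES) criterion is exact for noiseless data when the endmembers are linearly independent and each occurs as a pure pixel.

Several routes to this theorem are known. The proof in [2] expresses a ratio of volumes as the absolute determinant of a stochastic matrix. It then quotes from Wang *et al.* [3] that this quantity is at most one, with equality only for permutation matrices. Lin *et al.* [4] and Fu *et al.* [5] established identifiability for sufficiently scattered data, which need not contain pure pixels. The method of [5] (see also [6]) rests on Hadamard's inequality, and its specialization to pure pixels is the simplest published route that we know. There is also a folklore argument through the strict monotonicity of Lebesgue measure on convex bodies. More recently, Barbarino *et al.* [7] proved robustness to noise under a strengthened scattering condition.

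In this paper, we prove the theorem of [2] by examining one endmember at a time. We keep that endmember in place and push the others to vertices of the enclosing simplex, never decreasing the volume. The two simplices then share a facet, so their volumes can be compared directly. No matrix of coefficients, quoted determinant inequality, or measure theory is involved.

The pushing step is classical. It shows that a largest simplex in a polytope can be chosen with its vertices among those of the polytope (see [8]), and it underlies Winter's N-FINDR [9] and the volume maximization framework of [10]. The final comparison is Cramer's rule. Our contribution is the observation that *stopping the pushing one vertex early* proves uniqueness along with optimality. We know of no earlier proof of the theorem along these lines.

Section II gives the model, and Section III records two properties of simplex volume. Section IV contains the proof and an extension to nearly pure pixels. Section V compares the proof with the existing ones, and Section VI concludes. The following notation is used.

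| Symbol | Meaning |
|---|---|
| $\mathrm{aff}$, $\mathrm{conv}$ | Affine hull, convex hull |
| $\mathbf{C}^\dagger$ | Pseudoinverse of $\mathbf{C}$ |
| $\lVert\cdot\rVert$ | Euclidean norm |
| Convex weights | Nonnegative numbers that sum to one |

## II. Problem Statement and Assumptions

Let $N\ge 2$. The $L$ observed pixels follow the noiseless model

$$\mathbf{x}[n]=\mathbf{A}\mathbf{s}[n]=\sum_{i=1}^N s_i[n]\,\mathbf{a}_i,\qquad n=1,\ldots,L, \tag{1}$$

where the columns of $\mathbf{A}=[\mathbf{a}_1,\ldots,\mathbf{a}_N]\in\mathbb{R}^{M\times N}$ are the endmembers. The standing assumptions are those of [2]:

A1) Every $s_i[n]$ is nonnegative.

A2) $\sum_{i=1}^N s_i[n]=1$ for every $n$.

A3) $L,M\ge N$ and $\mathrm{rank}(\mathbf{A})=N$.

As in [2], choose $\mathbf{C}\in\mathbb{R}^{M\times(N-1)}$ of full column rank and $\mathbf{d}\in\mathbb{R}^M$ so that $\mathrm{aff}\{\mathbf{a}_1,\ldots,\mathbf{a}_N\}=\{\mathbf{C}\mathbf{z}+\mathbf{d}\mid \mathbf{z}\in\mathbb{R}^{N-1}\}$. The dimension-reduced pixels and endmembers are

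$$\tilde{\mathbf{x}}[n]=\mathbf{C}^\dagger(\mathbf{x}[n]-\mathbf{d}),\qquad \boldsymbol{\alpha}_i=\mathbf{C}^\dagger(\mathbf{a}_i-\mathbf{d}).$$

The volume of a list $\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N\in\mathbb{R}^{N-1}$ is

$$V_\beta=\frac{|\det\boldsymbol{\Delta}_\beta|}{(N-1)!},\qquad 
\boldsymbol{\Delta}_\beta=\begin{bmatrix}\boldsymbol{\beta}_1&\cdots&\boldsymbol{\beta}_N\\ 1&\cdots&1\end{bmatrix}, \tag{2}$$

with the same notation for other lists. The MVES problem is

$$\boxed{\ \min_{\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N} V_\beta\quad\text{s.t.}\quad \tilde{\mathbf{x}}[n]\in\mathrm{conv}\{\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N\}\ \ \forall\, n.\ } \tag{3}$$

The true endmembers are feasible, since A2) gives $\tilde{\mathbf{x}}[n]=\sum_i s_i[n]\boldsymbol{\alpha}_i$ and the weights are convex by A1) and A2). Moreover, $\mathbf{A}=[\mathbf{C},\mathbf{d}]\,\boldsymbol{\Delta}_\alpha$ has rank $N$, so

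$$V_\alpha>0. \tag{4}$$

In particular, $\boldsymbol{\alpha}_1,\ldots,\boldsymbol{\alpha}_N$ are distinct.

## III. Two Basic Properties of Simplex Volume

By (2), the volume of a list does not depend on its order and vanishes if a point is repeated. Let $\mathbf{y}=\sum_j\theta_j\boldsymbol{\beta}_j$ with convex weights $\theta_j$. Then

$$\begin{bmatrix}\mathbf{y}\\1\end{bmatrix}=\sum_{j=1}^N\theta_j\begin{bmatrix}\boldsymbol{\beta}_j\\1\end{bmatrix}. \tag{5}$$

Hence a determinant containing this column is a weighted average of the $N$ determinants obtained by substituting $\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N$ for $\mathbf{y}$. This has two consequences.

P1) *In any list of $N$ points, $\mathbf{y}$ can be replaced by some $\boldsymbol{\beta}_j$ without decreasing the volume.* Indeed, an average cannot exceed all of the averaged numbers in absolute value.

P2) *The list consisting of $\mathbf{y}$ and all $\boldsymbol{\beta}_j$ with $j\ne k$ has volume $\theta_kV_\beta$.* Indeed, every substitution other than $\boldsymbol{\beta}_k$ repeats a point.

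## IV. Endmember Identifiability of MVES

### A. Pure Pixels

The remaining hypothesis of [2] is the following.

A4) For each $i$, some index $\ell_i$ satisfies $\tilde{\mathbf{x}}[\ell_i]=\boldsymbol{\alpha}_i$.

Equivalently, $\mathbf{x}[\ell_i]=\mathbf{a}_i$. The pixels then have the same affine hull as the endmembers, so $(\mathbf{C},\mathbf{d})$ can be obtained from the data.

***Theorem 1 (Endmember Identifiability [2]):*** *Under A1)–A4), the optimal solutions of (3) are exactly the reorderings of $\boldsymbol{\alpha}_1,\ldots,\boldsymbol{\alpha}_N$.*

*Proof:* The reorderings are feasible and have volume $V_\alpha$. It therefore suffices to show that every feasible list $\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N$ with $V_\beta\le V_\alpha$ is one of them. By A4), the convex hull of such a list contains all the endmembers. Fix $i$ and write $\boldsymbol{\alpha}_i=\sum_j\theta_j\boldsymbol{\beta}_j$ with convex weights.

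In the list $\boldsymbol{\alpha}_1,\ldots,\boldsymbol{\alpha}_N$, keep $\boldsymbol{\alpha}_i$ and use P1) to replace the other $N-1$ points, one at a time, by points $\boldsymbol{\beta}_j$. The volume stays at least $V_\alpha>0$, so no index $j$ is used twice. Exactly one index $k$ is thus left unused, and P2) gives

$$V_\alpha\le\theta_kV_\beta\le\theta_kV_\alpha. \tag{6}$$

Hence $\theta_k=1$, that is, $\boldsymbol{\alpha}_i=\boldsymbol{\beta}_k$. Since $i$ was arbitrary, the $N$ distinct endmembers all appear among $\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N$. ∎

The proof does not assume that a minimizer exists or that the competing points are affinely independent. For $N=3$, it moves two corners of the inner triangle to corners of the outer one. The triangles then share a base, and $\theta_k$ is the ratio of their heights.

### B. Nearly Pure Pixels

This subsection is not needed for Theorem 1. The first inequality in (6) used only that the points lie in $\mathcal{T}=\mathrm{conv}\{\boldsymbol{\beta}_1,\ldots,\boldsymbol{\beta}_N\}$ and have positive volume. Thus, for any $\mathbf{y}_1,\ldots,\mathbf{y}_N\in\mathcal{T}$, any $i$, and any convex weights with $\mathbf{y}_i=\sum_j\theta_j\boldsymbol{\beta}_j$,

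$$V_y\le\Big(\max_j\theta_j\Big)V_\beta\le V_\beta, \tag{7}$$

the case $V_y=0$ being trivial.

Chan *et al.* [2] conjectured informally that MVES remains accurate when some pixels are close to pure. Inequality (7) gives a quantitative statement of this kind. A related linear error bound, which allows noise and assumes a scattering condition close to A4), is [7, Theorem 2].

***Proposition 1 (Nearly Pure Pixels):*** *Assume A1)–A3), and let $0\le\varepsilon<1/(6N)$. Suppose that for each $i$ some pixel has $s_i[\ell_i]\ge1-\varepsilon$. Then every feasible list with $V_\beta\le V_\alpha$, and hence every optimal solution of (3), can be reordered so that*

$$\lVert\boldsymbol{\beta}_i-\boldsymbol{\alpha}_i\rVert\le(6N+1)\,\varepsilon D\quad\text{for all } i,\qquad D=\max_{j,k}\lVert\boldsymbol{\alpha}_j-\boldsymbol{\alpha}_k\rVert.$$

*Proof:* Put $\mathbf{y}_i=\tilde{\mathbf{x}}[\ell_i]$, $\mathbf{S}=[\mathbf{s}[\ell_1],\ldots,\mathbf{s}[\ell_N]]$, and $\delta=2N\varepsilon<1/3$. By Gershgorin's theorem [11, Section 6.1], each eigenvalue $\lambda$ of $\mathbf{S}$ satisfies $|\lambda-S_{ii}|\le\sum_{j\ne i}|S_{ji}|$ for some $i$. Hence $|\lambda|\ge1-2\varepsilon$. Since $\boldsymbol{\Delta}_y=\boldsymbol{\Delta}_\alpha\mathbf{S}$,

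$$V_y\ge(1-2\varepsilon)^NV_\alpha\ge(1-\delta)V_\alpha. \tag{8}$$

By (7), (8), and $V_\beta\le V_\alpha$, each $\mathbf{y}_i$ has weight at least $1-\delta$ on some $\boldsymbol{\beta}_{k_i}$. We may therefore write

$$\mathbf{y}_i=(1-\delta)\boldsymbol{\beta}_{k_i}+\delta\mathbf{u}_i,\qquad\mathbf{u}_i\in\mathcal{T}. \tag{9}$$

Suppose that $k_i=k_j$ with $i\ne j$. Then $\mathbf{y}_j=\mathbf{y}_i+\delta\mathbf{u}_j-\delta\mathbf{u}_i$. Expand $\det\boldsymbol{\Delta}_y$ linearly in column $j$. The first term vanishes, and (7) bounds the other two, giving $V_y\le2\delta V_\beta\le2\delta V_\alpha$. This contradicts (8) because $\delta<1/3$. We can thus reorder the list so that $k_i=i$.

Let $D'=\max_{i,j}\lVert\boldsymbol{\beta}_i-\boldsymbol{\beta}_j\rVert$, the diameter of $\mathcal{T}$. Subtracting two instances of (9) gives $(1-\delta)D'\le D+\delta D'$, so $D'\le3D$. Finally,

$$\lVert\boldsymbol{\beta}_i-\boldsymbol{\alpha}_i\rVert\le\lVert\boldsymbol{\beta}_i-\mathbf{y}_i\rVert+\lVert\mathbf{y}_i-\boldsymbol{\alpha}_i\rVert\le\delta D'+\varepsilon D\le(6N+1)\varepsilon D.$$

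∎

## V. Comparison With Existing Proofs

All the proofs of Theorem 1 considered here share the facts in Section II and the observation that a feasible simplex contains the endmembers. We compare what each needs after that point.

### A. Proofs Through a Stochastic Matrix

These proofs collect the weights of all the endmembers as the rows $\boldsymbol{\theta}_i^T$ of a matrix $\boldsymbol{\Theta}$. The product rule for determinants gives $V_\alpha=|\det\boldsymbol{\Theta}|\,V_\beta$. It remains to show that $|\det\boldsymbol{\Theta}|\le1$, with equality only for permutation matrices. This is essentially Theorem 1 in barycentric coordinates, and [2] quotes it from [3].

The method of [5], [6] proves it through

$$|\det\boldsymbol{\Theta}|\le\prod_{i=1}^N\lVert\boldsymbol{\theta}_i\rVert\le\prod_{i=1}^N\sum_{j=1}^N\theta_{ij}=1. \tag{10}$$

The first step is Hadamard's inequality, whose usual proofs require orthogonalization or the spectral theorem. Uniqueness requires a return to (10): equality in the second step makes every row a coordinate vector, and nonsingularity makes the rows distinct. With Hadamard's inequality quoted, this route has about the same printed length as Section III and the proof of Theorem 1 together. Those already contain our entire argument.

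One can avoid Hadamard's inequality by the classical bound of a determinant by a permanent. That route compares the $N!$ terms of the permanent with the $N^N$ terms in the product of the row sums. It then needs a further argument about the supports of the rows to settle equality.

### B. Proof Through Lebesgue Measure

The folklore argument says that a convex body properly containing another has strictly larger volume. This is intuitive, but it is a more general form of the assertion to be proved. A complete proof identifies (2) with Lebesgue measure, constructs a set of positive measure in the difference of the two simplices, and shows that a simplex determines its vertices.

Table I summarizes the comparison.

**TABLE I. Ingredients of the Proofs of Theorem 1**

| Route | Needed for optimality | Additionally needed for uniqueness |
|---|---|---|
| Original [2] | Product rule; determinant lemma of [3] | Equality case of that lemma |
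| Hadamard [5], [6] | Product rule; Hadamard's inequality; comparison of norms | Equality case of the norm comparison |
| Permanent | Product rule; Leibniz formula; expansion of the product of row sums | Disjointness of the row supports |
| Measure | Identification of (2) with Lebesgue measure | Strict monotonicity; recovery of the vertices |
| This paper | Linearity in one column, applied to (5) | Nothing further: (6) gives both |

The routes differ in scope as well. The Hadamard argument extends to exact recovery from sufficiently scattered data, and we make no such claim for ours.

## VI. Conclusion

We have proved the identifiability theorem of Chan, Chi, Huang, and Ma under its original assumptions of noiseless convex mixing, linearly independent endmembers, and pure pixels. Moving all but one endmember to vertices of the enclosing simplex reduces the theorem to the scalar inequality (6), which settles optimality and uniqueness at once. In the noiseless model, the same inequality gives an error bound linear in $\varepsilon$ when every endmember has a pixel with abundance at least $1-\varepsilon$ and $\varepsilon<1/(6N)$.
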